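# A threshold theorem for quantum consensus under rotation-covariant noise on networks of growth dimension above one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allegra, Bamieh, Mitra and Sire found that lattice consensus with multiplicative noise has no stability margin in dimensions one and two when the network mean is conserved only on average. They asked whether a threshold theorem holds for quantum consensus. We prove one for agents that hold qubits and share no reference frame. All gates and all noise are rotation covariant. Classical computation and classical messages are unrestricted and noiseless.

The theorem applies to every connected network of bounded degree, with a large number $N$ of nodes, whose balls of radius $r$ contain at least $\min(N,cr^d)$ nodes for some $d>1$. Below a noise threshold independent of $N$, a constant number of qubits per agent suffices to reach agreement and keep it forever, to any fixed accuracy on any fixed number of agents. For any fixed small $\eta>0$, the agreed state reproduces the marginals of the symmetrized input until time $N^{1-\eta}$. The input may be entangled, and the noise may be coherent, inhomogeneous and unknown. Both exponents are sharp: under depolarizing noise, no covariant algorithm with a constant number of qubits per agent succeeds on networks of linear growth, or remembers a direction for longer than $O(N)$ on any network.

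## 1 Introduction

A distributed algorithm that works well for a few agents can become arbitrarily fragile as the network grows. For consensus, this depends on the dimension of the network. With additive noise, translation-invariant local feedback keeps the disagreement bounded only above dimension two [2]. Allegra, Bamieh, Mitra and Sire [1] showed that multiplicative noise gives a richer phase diagram. If the noise conserves the network mean exactly, there is a positive stability margin in every dimension. If it does so only on average, the margin vanishes for $d\le2$. They closed by proposing a similar threshold theorem for the quantum consensus problem of Mazzarella, Sarlette and Ticozzi [3].

The usual quantum threshold theorem [4] does not answer this question, because its gates refer to a basis known to all agents. Quantum consensus requires no such basis, and without one the direction of a spin cannot be written down as a string of bits [5]. Error correction of this kind of information is severely restricted [6]. Protocols for agreeing on a frame are known for complete networks [7]. Hauser, Li, Vijay and Fisher [8] found that ordering by local feedback in a spin chain is fragile, and asked whether an adaptive circuit can break a continuous symmetry robustly.

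The closest rigorous work is classical. Abbe, Massoulié, Montanari, Sly and Srivastava [9] showed that unknown rotations on $\mathbb Z^D$, $D\ge3$, can be estimated from weakly noisy relative measurements, and that this fails for planar rotations on $\mathbb Z^2$. Their estimator uses the unpredictable lattice paths of [10]; see also [11]. Here we treat networks with no lattice structure and no upper bound on their growth. They may be trees, in which every edge is a bottleneck.

### 1.1 Example of a simple quantum gossip algorithm

Each node of a connected graph holds a qubit, and the joint state is $\rho$. A gossip step [3] swaps the two qubits of an edge with probability $1/2$. Cycling through the edges drives the state to its symmetrization

$$\bar\rho=\frac1{N!}\sum_{\pi}\pi\rho\,\pi^{\dagger},$$

where $\pi$ runs over the permutations of the qubits. We write $\bar\rho_k$ for the marginal of $\bar\rho$ on $k$ qubits. In particular, $\bar\rho_1$ is the average of the initial one-qubit states.

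Now suppose that in every round each qubit is replaced by $I/2$ with probability $p$. The average Bloch vector then decays as $(1-p)^t$, whatever the graph. Gossip has no stability margin against this noise. The question is whether any algorithm has one.

### Robustness and volume growth

A rough calculation suggests the answer. A ball containing $V(r)$ agents can hold a collective frame that drifts with variance $T/V(r)$ in time $T$. Two such balls can be compared along a single path of length $r$, and repeating the comparison $T$ times gives variance $r/T$. Both errors are small if

$$r\ll T\ll V(r).$$

Superlinear volume growth should therefore suffice.

Three things make this hard to prove. Quantum noise is not a classical measurement error. Rotations do not commute, so averaging creates new errors at every scale. Finally, on an irregular graph these new errors need not be independent between different balls.

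### 1.2 Plan of the article

Section 2 defines the system and its conservation laws, and states the results. Section 3.1 proves that a threshold exists above dimension one. It reduces the quantum noise to classical multiplicative noise, builds a hierarchy of cells on an arbitrary network, and shows that the noise decreases along this hierarchy. Section 3.2 proves the converse.

## 2 Quantum consensus algorithms in a random environment

### 2.1 Definition of the system and conservation laws

Let $G$ be a connected graph with $N$ nodes and degrees at most $\Delta$. Write $B(x,r)$ for the ball of radius $r$ around $x$. Our growth condition is

$$|B(x,r)|\ge\min(N,cr^d)\qquad\text{for all }x\text{ and all }r\ge1.\tag{1}$$

A rotation $g\in SO(3)$ acts on a state $\omega$ of several qubits by rotating every spin. We write $g\cdot\omega$ for the result. A *gate* is a quantum instrument $(\Phi_o)$, with classical outcome $o$, from some number of qubits to some number of qubits. Either number may be zero. Since the agents have no frame, every gate must be *covariant*:

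$$\Phi_o(g\cdot\omega)=g\cdot\Phi_o(\omega)\qquad\text{for all }g\text{ and }o.$$

Each agent receives one input qubit. The joint input state $\rho$ is arbitrary. An *algorithm of width $m$* runs in rounds $t=0,1,\dots$. In each round, every agent applies gates to its qubits and may release one qubit as its output for that round. It then keeps or sends to its neighbors at most $m$ qubits in total. The passage of a qubit from one round to the next is a *wire*.

Gates may depend on classical information. Classical memory, computation and messages are unrestricted and noiseless, and messages cross one edge per round.

*Noise of strength $\varepsilon$* replaces each gate and each wire by an arbitrary covariant one within diamond distance $\varepsilon$. The replacement may vary with position and time, and the agents do not know it.

The two conservation laws of [1] correspond to the strong and weak symmetries of open quantum systems [12]. We say that the noise *conserves the spin exactly* if all its Kraus operators commute with rotations. General covariant noise satisfies only the weaker condition that it prefers no direction on average.

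### 2.2 Exact conservation law

As in [1], exact conservation gives a margin in every dimension. This is a small variation on the convergence theorem of [3].

**Proposition 1.** *On any connected graph, cyclic gossip with spin-conserving noise of strength $\varepsilon<1$ converges to $\bar\rho$.*

*Proof.* A spin-conserving wire is the identity. The Kraus operators of a noisy gossip gate are combinations of the singlet and triplet projectors. Such a gate fixes the two diagonal blocks of the state and multiplies the two off-diagonal blocks by numbers of modulus at most $\varepsilon$.

Let $u$ be the Hilbert–Schmidt norm of the off-diagonal part. In one step the squared norm of the state drops by at least $(1-\varepsilon^2)u^2$, and the state moves by at most $2u$. Hence $u\to0$, and every limit point commutes with all the swaps. The off-diagonal blocks have zero symmetrization, so $\bar\rho$ is conserved. It is therefore the only limit point. ∎

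### 2.3 Average conservation law

For general covariant noise the result depends on the network. Distances between states are measured in trace norm.

**Theorem 2 (threshold).** *For every $d>1$ there is $\gamma\in(0,1/2)$ with the following property. Given $\Delta$, $c>0$, $k\ge1$, $\delta>0$ and $\eta>0$, there are $m$, $N_0$ and $\varepsilon_c>0$ such that every connected graph with $N\ge N_0$ nodes, degrees at most $\Delta$ and growth (1) carries an algorithm of width $m$ satisfying (i) and (ii), for every input $\rho$ and every noise of strength at most $\varepsilon_c$.*

*(i) For every $t\ge4N^{1-\gamma}$ there is a mixture $\tau_t$ of tensor powers $\omega^{\otimes k}$ such that the output of any $k$ agents at round $t$ is within $\delta$ of $\tau_t$. Moreover, $|\mathrm{Tr}\,O(\tau_t-\bar\rho_k)|\le\delta\|O\|$ for every rotation-invariant observable $O$.*

*(ii) For $4N^{1-\gamma}\le t\le N^{1-\eta}$, the output of any $k$ agents at round $t$ is within $\delta$ of $\bar\rho_k$.*

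Let $\boldsymbol\sigma_x$ denote the Pauli vector of the output of agent $x$.

**Theorem 3 (fragility).** *Consider any algorithm of width $m$ on any graph, even with perfect gates and instantaneous classical communication. Suppose each wire replaces its qubit by $I/2$ with probability $p\in(0,1/2]$. Let $1\le\ell\le t$ be integers. Let $O$ be an observable with $\|O\|\le1$ on the round-$t$ outputs of agents at distance at least $\ell$ from $x$; the choice $O=I$ is allowed. Then, at round $t$, for every input and every unit vector $e$,*

$$\big|\langle(e\cdot\boldsymbol\sigma_x)\,O\rangle\big|\le2\exp\Big(-\frac p{4m}\sum_{r=1}^{\ell}\frac1{|B(x,r)|}\Big).\tag{2}$$

Take an input in which all spins are in the same pure state. If $|B(x,r)|\le Cr$, then (2) makes correlations decay as a power of the distance and Bloch vectors decay as a power of the time. Thus (i) and (ii) both fail for $k=2$ and small $\delta$.

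For families of bounded degree with $cr^d\le|B(x,r)|\le Cr^d$ up to the diameter, **the conclusions of Theorem 2 therefore hold if and only if $d>1$.** The robust side includes the square lattice, the Sierpiński gasket and the Vicsek tree, all of spectral dimension at most two.

On any graph, taking $O=I$ and $\ell=t$ bounds the Bloch vector by $2e^{-pt/(4mN)}$. The memory time in (ii) is thus optimal up to a factor $O(N^\eta)$.

## 3 Threshold behavior of quantum consensus

### 3.1 Noise threshold above dimension one

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Rotations satisfy $|R-R'|\le3$ and $|RR'-I|\le|R-I|+|R'-I|$. Let $\Pi(M)$ be a Borel choice of a rotation nearest to the matrix $M$. Constants $C$ depend only on $\Delta$, $c$ and $d$.

#### 3.1.1 Reduction to multiplicative noise

Fix a small number $a>0$. A *gyroscope in the frame $g$* consists of three equal groups of qubits, polarized along the three columns of $g$. If the groups are large enough, Pauli measurements give an estimate $\hat g\in SO(3)$, with finitely many possible values, such that $\|\hat g-g\|_2\le a$ for every $g$. The same measurement, carried out along the axes of a frame $f$, estimates $f^{-1}g$. A procedure that draws $f$ from Haar measure, works in that frame and then forgets $f$ is covariant.

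The algorithm runs two kinds of gates at all times.

*Sources.* At each space-time site $z=(x,t)$, a source prepares $\Delta+4$ gyroscopes. Choose a basis $\omega_0,\omega_1,\dots$ of the Hermitian operators on these qubits, consisting of product states, in which $\omega_0$ has all gyroscopes in the frame $I$. Choose probabilities $q_\nu>0$ with $q_0=1-a^2$. The source prepares the invariant state

$$\omega=\int dg\sum_\nu q_\nu\;g\cdot\omega_\nu .$$

One gyroscope is reserved for the input, one for the output, and one for each edge of $G\times\mathbb N$ at $z$.

*Comparisons.* For each edge $e=(z,z')$ of $G\times\mathbb N$, the two gyroscopes meet after at most one round. They are measured in a common random frame, and the outcome is $U_e=\hat g^{-1}\hat g'$.

If a rotation $U$ is used to estimate $\phi^{-1}\phi'$, we call $Z=\phi U\phi'^{-1}$ its *error*. When estimates are composed along a path, their errors multiply.

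**Lemma 4.** *If $\varepsilon$ is small enough in terms of $a$ and $\Delta$, the noisy circuit has the following exact description. There are mutually independent Haar rotations $g_z$ and labels $\nu_z$, with $\mathbb P(\nu_z\ne0)\le2a^2$. Given these variables, the qubits of each source $z$ reach their gates in the product state $g_z\cdot\omega_{\nu_z}$. Each $U_e$ is a function of $g_z^{-1}g_{z'}$, $\nu_z$, $\nu_{z'}$ and an independent random variable attached to $e$, and*

$$\|g_zU_eg_{z'}^{-1}-I\|_2\le7a.\tag{3}$$

*Proof.* Absorb the noise of the wires into the source. The resulting state $\omega'$ is invariant and within $O(\varepsilon)$ of $\omega$. As in [13], expand in product states:

$$\omega'-\omega=\sum_\nu b_\nu\omega_\nu,\qquad\sum_\nu b_\nu=0,\qquad b_\nu=O(\varepsilon).$$

Averaging this identity over rotations gives $\omega'=\int dg\sum_\nu(q_\nu+b_\nu)\,g\cdot\omega_\nu$. For small $\varepsilon$, the numbers $q_\nu+b_\nu$ are probabilities and $q_0+b_0\ge1-2a^2$. This defines $(g_z,\nu_z)$.

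A noisy comparison is still an invariant measurement, so its law depends on the frames only through $g_z^{-1}g_{z'}$. For $\varepsilon\le a^2$, its mean square error is at most $4a^2+9(4a^2+\varepsilon)\le49a^2$. ∎

A random variable is *supported* in a set $\Lambda$ of space-time sites if it depends only on the variables of those sites and of the edges between them. Variables with disjoint supports are independent.

Replacing every $g_z$ by $Rg_z$ preserves the joint law and every outcome $U_e$. All the frames constructed below transform as $\phi\mapsto R\phi$, so the law of every error $Z$ is invariant under conjugation. Thus $\mathbb EZ$ is a multiple of $I$. Since $|Z-I|^2=2\,\mathrm{Tr}(I-Z)$, we get

$$\mathbb E(Z-I)=-\tfrac16\|Z-I\|_2^2\;I.\tag{4}$$

This is the form that the average conservation law takes here: at every scale, errors have no bias to first order.

**Lemma 5.** *Let $Z_1,\dots,Z_n$ be errors with $\|Z_i-I\|_2\le b$. Suppose that each $Z_i$ is independent of $(Z_1,\dots,Z_{i-s})$, where $s\ge1$. Then $\|Z_1\cdots Z_n-I\|_2^2\le2snb^2$.*

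*Proof.* Put $P_i=Z_1\cdots Z_i$, with $P_i=I$ for $i\le0$. Then

$$|P_n-I|^2=-2\sum_i\mathrm{Tr}\,P_{i-1}(Z_i-I).$$

Replacing $P_{i-1}$ by $P_{i-s}$ changes the expectation of a trace by at most $(s-1)b^2$. After the replacement, independence and (4) bound that expectation by $b^2/2$ in absolute value. ∎

#### 3.1.2 A hierarchy of cells on an arbitrary network

We use the following decomposition twice. In a connected graph, take a maximal set of nodes at mutual distances greater than $2s$, and grow a breadth-first forest from them. Each tree of the forest has depth at most $2s$ and contains the ball of radius $s$ around its root. We call this an *$s$-decomposition*.

We first reduce to a tree, by repeated contraction in the manner of [14].

**Lemma 6.** *If $G$ satisfies (1) with $d>1$, it has a spanning tree $\mathcal T$ whose own balls satisfy (1) with constants $d'=d'(d)>1$ and $c'=c'(c,d)>0$.*

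*Proof.* Choose an integer $M$ with $d''=dM/(M+1)>1$. Put $D_0=1$ and $D_{i+1}=(5D_i)^{M+1}$. We construct spanning forests $F_0\subset F_1\subset\cdots$ such that every path in $F_i$ has at most $D_i$ nodes.

Let $F_0$ have no edges. Given $F_i$, contract its components and take an $s$-decomposition of the contracted graph, with $s=(5D_i)^M$. Add to $F_i$ one edge of $G$ for each edge of the decomposition. A path in the new forest has at most $(4s+1)D_i\le D_{i+1}$ nodes. Each new component contains a ball of $G$ of radius $s$, so it has at least $\min(N,cD_{i+1}^{d''})$ nodes. The forests therefore stabilize at a spanning tree $\mathcal T$.

Let $2D_i\le r<2D_{i+1}$ with $i\ge1$, and suppose that the ball of radius $r$ around $x$ in $\mathcal T$ is not the whole tree. A path of length $\lfloor r/2\rfloor$ from $x$ meets at least $r/(2D_i)$ components of $F_i$, and they all lie in this ball. The ball thus has at least $(c/2)\,rD_i^{d''-1}$ nodes. Since $5D_i\ge(r/2)^{1/(M+1)}$, we may take $d'=1+(d''-1)/(M+1)$. Radii below $2D_1$ are covered by decreasing $c'$. ∎

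For the rest of Section 3.1, distances and balls refer to $\mathcal T$. Set

$$\gamma=\tfrac12(1-1/d'),\qquad\gamma'=\gamma-\eta,\qquad\chi=\gamma'/14,$$

where we assume without loss of generality that $\eta\le\gamma/2$.

Let $n_*$ be a large constant depending on $\Delta,c,d,\eta$. For $N\ge n_*$, choose real numbers

$$n_{j+1}=n_j^{1+\chi},\qquad n_J=N,\qquad n_*\le n_0<n_*^{1+\chi},$$

and put $\lambda_j=n_j^\chi$. The lengths, times and branching numbers of the hierarchy are

$$r_j=4\big\lceil(n_j/c')^{1/d'}\big\rceil,\qquad L_j=7r_j,\qquad K_j=L_{j+1}/L_j,$$

$$\mu_j=\lceil\lambda_j^{1-\gamma}\rceil,\qquad T_0=\lceil n_0^{1-\gamma}\rceil,\qquad T_{j+1}=\mu_jT_j,\qquad Q_j=\Big\lceil\frac{\lambda_j}{2^{j+1}(\Delta+1)}\Big\rceil .$$

The $\lambda_j$ grow doubly exponentially in $j$. For $n_*$ large, we therefore have at all levels

$$\lambda_j\ge2(\Delta+1),\qquad K_j\ge5,\qquad K_j,\mu_j,Q_j\le\lambda_j,\qquad5L_j\le n_j^{1-\gamma}\le T_j\le2n_j^{1-\gamma},$$

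$$\frac{K_j}{\mu_j}+\frac{\mu_j}{Q_j}\le C\,2^j\lambda_j^{-\gamma}.\tag{5}$$

For each $j$ separately, partition $\mathcal T$ into subtrees, called *level-$j$ pieces*, of diameter at most $r_j$ and size between $n_j$ and $(\Delta+1)n_j$. To do so, start from an $(r_j/4)$-decomposition and repeatedly split any piece that is too large. This is possible because a tree with $s\ge2$ nodes has an edge, at its centroid, that leaves at least $(s-1)/\Delta$ nodes on each side.

These partitions need not be nested. We enlarge the pieces so that they contain what they need from the lower levels.

Root $\mathcal T$. The *top* of a subtree is its node nearest the root. If two subtrees meet, one of them contains the top of the other. For a level-$j$ piece $X$, define its *cell* recursively by

$$X^*=X\cup\bigcup\big\{X'^*:\ X'\text{ is a piece of level below }j\text{ whose top lies in }X\big\}.$$

Cells are indexed by their pieces. The *base point* of $X^*$ is the top of $X$. The only level-$J$ cell is $\mathcal T$.

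**Lemma 7.**

*(a) A level-$j$ cell is connected and has diameter at most $2r_j$.*

*(b) A level-$(j+1)$ cell contains $Q_j$ pairwise disjoint level-$j$ cells.*

*(c) If $S$ is a level-$j$ cell, $v\in S$ and $i\le j$, then $S\cap B(v,L_i)$ contains a level-$i$ cell.*

*Proof.* A node $v$ belongs to $X^*$ exactly when there is a sequence of pieces $X=X_0,X_1,\dots,X_s\ni v$, of strictly decreasing levels, with the top of each lying in its predecessor. Part (a) follows because $\sum_{i<j}r_i\le r_j/4$.

For (b), note that $v$ and the set of levels determine such a sequence, from its last piece to its first. So $v$ lies in at most $2^j$ level-$j$ cells.

A level-$(j+1)$ piece $X$ meets at least $\lambda_j/(\Delta+1)$ level-$j$ pieces. All of them have their tops in $X$, except possibly the one containing the top of $X$. Thus $X^*$ contains at least $\lambda_j/(2(\Delta+1))$ level-$j$ cells. Select one of these cells whose top, as a subtree, is deepest. Every other one that meets it contains that top. Discard these, which removes at most $2^j$ cells including the selected one, and repeat. This selects at least $Q_j$ disjoint cells.

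For (c), we may assume $i<j$. Let $H$ be the union of the pieces of level above $i$ that occur in the sequences defining $S$. The set $H$ is connected, and every level-$i$ piece with top in $H$ has its cell inside $S$. The counting in (b), applied at levels $j,j-1,\dots,i+1$, shows that $H$ contains such a top.

The node $v$ is within $\sum_{l\le i}r_l\le2r_i$ of some $y\in H$. Follow the path in $H$ from $y$ to a level-$i$ top. We claim that it meets a level-$i$ top within $2r_i+1$ steps. Indeed, a path of $2r_i+1$ steps in a rooted tree contains $r_i+1$ consecutive steps that all go up or all go down. One of these steps joins two different level-$i$ pieces, and its lower end is a top. The cell of that piece lies within $6r_i+1\le L_i$ of $v$. ∎

For each level-$(j+1)$ cell, fix $Q_j$ disjoint cells as in (b) and call them its *children*. Part (c) lets each cell make all its internal comparisons from its own data. The errors of its different children will therefore be independent.

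#### 3.1.3 Renormalization of the noise

The construction is a block averaging of gauge fields, as in Bałaban [15]. Inside each block we fix the gauge by least unsquared deviations [16], which limits the influence of rare large errors.

Let $I_j(n)=[nT_j,(n+1)T_j)$. At level $j$ we define three kinds of objects:

- a *frame* $\phi(A,n)$ for each level-$j$ cell $A$ and each $n\ge0$;
- a *time link* from $(A,n)$ to $(A,n+1)$;
- for each cell $S$ of level at least $j$, a *space link within $S$* from $(A,n)$ to $(A',n)$, whenever $A\cup A'\subset S$ has diameter at most $3L_j$.

The frames are hidden from the agents. Each link is a function of the outcomes $U_e$ and estimates the relative rotation of its two frames. We maintain two support properties.

**(P1)** The frame $\phi(A,n)$ is supported in $A\times I_j(n)$. The time link uses only outcomes in $A\times(I_j(n)\cup I_j(n+1))$.

**(P2)** For every $v\in A\cup A'$, the space link within $S$ uses only outcomes in $(S\cap B(v,4L_j))\times I_j(n)$.

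Let $a_j$ be the supremum of $\|Z-I\|_2$ over the errors of all level-$j$ links.

At level $0$, let $\phi(A,n)$ be the source frame at the base point of $A$ at time $nT_0$. Define links by multiplying outcomes along the time line or along the path in $\mathcal T$. Properties (P1) and (P2) hold, and (3) gives $a_0\le7aT_0$.

Suppose that level $j$ has been built. Drop the index $j$ from $K,\mu,Q,\lambda$.

*Chains.* Let $S$ be a cell of level above $j$. Let $Y,Y'\subset S$ be level-$j$ cells whose base points are at distance at most $3L_{j+1}$. Mark the path between the base points at nodes $y_0,\dots,y_s$. Consecutive marks are at distance $L_j$, except that the last gap may be shorter, so $s\le4K$.

By Lemma 7, there are level-$j$ cells $Y_i\subset S\cap B(y_i,L_j)$ with $Y_0=Y$ and $Y_s=Y'$. The *chain within $S$* from $(Y,t)$ to $(Y',t)$ is the product of the space links within $S$ between consecutive cells. It equals $I$ if $Y=Y'$.

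The error of the link leaving $Y_i$ is supported in $B(y_i,5L_j)\times I_j(t)$. It is thus independent of the errors of all links at least $11$ places earlier. By Lemma 5,

$$\|Z_{\rm chain}-I\|_2^2\le88Ka_j^2.\tag{6}$$

*New frames.* Let $A$ be a level-$(j+1)$ cell. The *block* $(A,n)$ consists of the pairs $u=(Y,t)$, where $Y$ is a child of $A$ and $n\mu\le t<(n+1)\mu$. Write $\phi_u=\phi(Y,t)$. Join the pairs by weighted bonds:

- each chain within $A$ from $(Y,t)$ to $(Y',t)$ is a bond of weight $1/(Q^2\mu)$;
- each time link inside the block is a bond of weight $1/Q$.

For a bond $b$ from $u$ to $u'$, denote its weight, value and error by $w_b$, $U_b$ and $Z_b$. As a function of the values $U_b$, choose rotations $h_u$ that minimize

$$\sum_bw_b\,|h_uU_bh_{u'}^{-1}-I|.\tag{7}$$

Put $\zeta_u=\phi_uh_u^{-1}$, and let $\bar\zeta$ be its average over the block. With $u_0$ a fixed element of the block, define

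$$\phi(A,n)=\phi_{u_0}\,\Pi(\phi_{u_0}^{-1}\bar\zeta).$$

This is a rotation nearest to $\bar\zeta$, and it transforms correctly under global rotations.

*New links.* We use a random *route* from a pair $u$ of one block to a pair $u'$ of the other.

- For a time link, choose $u=(Y,t)$ uniformly and follow $\mu$ time links to $u'=(Y,t+\mu)$.
- For a space link within $S$, choose $t$, a child $Y$ of $A$ and a child $Y'$ of $A'$, uniformly and independently. Follow the chain within $S$ from $(Y,t)$ to $(Y',t)$.

In both cases each endpoint is uniform in its block. Let $\langle\cdot\rangle$ denote the average over routes, or over a block. With $h'$ the minimizer of (7) in the second block, the new link is

$$\Pi\big(\langle h_u\,U_{\rm route}\,h_{u'}'^{-1}\rangle\big).$$

Property (P1) holds at level $j+1$ because the internal chains are taken within $A$. Property (P2) holds because balls in a tree are convex and $3L_{j+1}+5L_j\le4L_{j+1}$.

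**Lemma 8.** $\quad a_{j+1}\le C\,2^{j/2}\lambda_j^{-\gamma/2}a_j+C\lambda_j^5a_j^2$.

*Proof.* Put $P=Q^2\mu\le\lambda^3$ and $\Psi(x)=x\min(1,Px)$.

*Step 1: errors inside a block.* Let $W=\sum_bw_b|Z_b-I|$. The choice $h_u=\phi_u$ gives the value $W$ in (7), so the minimum is at most $W$. Since $h_uU_bh_{u'}^{-1}=\zeta_u^{-1}Z_b\zeta_{u'}$, the triangle inequality gives

$$\sum_bw_b|\zeta_u-\zeta_{u'}|\le2W.$$

Join two independent uniform elements $(Y,t)$ and $(Y',t')$ of the block by the chain at time $t$, followed by time links of $Y'$. Each bond $b$ is used with probability at most $w_b$. Also, every weight is at least $1/P$. Hence $|\zeta_u-\zeta_{u'}|$ has average at most $2W$ and maximum at most $2PW$ over all pairs $u,u'$.

Define $\alpha_u$ by

$$I+\alpha_u=\phi(A,n)\,h_u\phi_u^{-1}=\phi(A,n)\,\zeta_u^{-1}.$$

The rotation $\phi(A,n)$ minimizes $\langle|R-\zeta_u|^2\rangle$ over $R$. Comparing it with each $R=\zeta_{u'}$ gives

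$$\langle|\alpha|^2\rangle\le6\Psi(W),\qquad\max_u|\alpha_u|\le4PW.\tag{8}$$

The first-order condition for this minimum says that $\langle\alpha\rangle$ is a symmetric matrix. Orthogonality gives $\alpha+\alpha^{\mathsf T}=-\alpha\alpha^{\mathsf T}$. Therefore

$$|\langle\alpha\rangle|\le\tfrac12\langle|\alpha|^2\rangle.\tag{9}$$

*Step 2: the error of a new link.* Let $I+\beta$ be the error of a route, and put $W''=\langle|\beta|\rangle$. Each route has probability at least $1/P$, so $\langle|\beta|^2\rangle\le3\Psi(W'')$.

Use $\alpha'$ and $W'$ for the second block. The error $Z$ of the new link is a rotation nearest to

$$M=\big\langle(I+\alpha_u)(I+\beta)(I+\alpha'_{u'})^{\mathsf T}\big\rangle,$$

so $|Z-I|\le2|M-I|$. The product inside the average differs from $I+\alpha_u+\beta+\alpha_{u'}'^{\mathsf T}$ by at most $|\alpha_u|^2+|\beta|^2+|\alpha'_{u'}|^2$. The endpoints of the route are uniform, so (8) and (9) give

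$$|Z-I|\le2|\langle\beta\rangle|+C\big(\Psi(W)+\Psi(W')+\Psi(W'')\big).\tag{10}$$

*Step 3: fluctuations.* Put $\theta^2=K/\mu+\mu/Q$.

Time routes satisfy $\|\beta\|_2^2\le4\mu a_j^2$, by Lemma 5. The $Q$ families of routes along different children are independent, by (P1) and the disjointness of the children. Space routes satisfy (6), and the $\mu$ families at different times are independent. In both cases $\langle\beta\rangle$ and $W''$ have standard deviation at most $C\theta a_j$. By (4), $|\mathbb E\langle\beta\rangle|\le C\lambda a_j^2$.

The same argument bounds the standard deviation of the chain part of $W$. The time-link part of $W$ has variance at most $3\mu a_j^2/Q$, because each term is correlated only with its two neighbors in time. Thus each of $W,W',W''$ has standard deviation at most $C\theta a_j$. Each also has root mean square at most $C\lambda a_j$, by the triangle inequality.

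For a random variable $X\ge0$, we have $\Psi(X)\le4P(\mathbb EX)^2$ when $X\le2\mathbb EX$, and $\Psi(X)\le2(X-\mathbb EX)$ otherwise. Hence

$$\|\Psi(X)\|_2\le4P(\mathbb EX)^2+2\sqrt{\operatorname{Var}X}.$$

Inserting these bounds in (10) gives $a_{j+1}\le C\theta a_j+C\lambda^5a_j^2$. The lemma follows from (5). ∎

Let $0<\kappa\le1$. Since $n_0$ and $T_0$ are bounded, we can choose $a$ independently of $N$ so that $7aT_0\le\kappa n_0^{-\gamma'/2}$. We claim that

$$a_j\le\kappa\,n_j^{-\gamma'/2}=\kappa\lambda_j^{-7}\qquad(0\le j\le J).\tag{11}$$

If this holds at level $j$, Lemma 8 gives

$$a_{j+1}\le C\big(2^{j/2}\lambda_j^{-\gamma/2}+\lambda_j^{-2}\big)a_j\le\lambda_j^{-\gamma'/2}a_j.$$

The last inequality holds for all $j$ once $n_*$ is large. This proves (11).

#### 3.1.4 Finite size dependence of the common frame

Let $\phi_\star=\phi(\mathcal T,0)$ be the first frame of the top level.

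**Lemma 9.** *There are rotations $V_{x,t}$, computed from the outcomes, and random rotations $\Theta_t$ such that for every $x$ and every $t\ge4N^{1-\gamma}$,*

$$\|\phi_\star V_{x,0}\,g_{x,0}^{-1}-I\|_2\le C\kappa,\qquad\|\phi_\star V_{x,t}\,g_{x,t}^{-1}-\Theta_t\|_2\le C\kappa,\qquad\|\Theta_t-I\|_2^2\le\frac{4\kappa^2t}{N^{1-\eta}}.$$

*At round $t$, agent $x$ can compute $V_{x,t}$ and all the $V_{y,0}$.*

*Proof.* By Lemma 7(c), choose level-$j$ cells $A_j\subset B(x,L_j)$ for all $j$. Put $t_j=\lfloor t/T_j\rfloor-2$, which is nonnegative because $t\ge2T_J$.

We descend from $(A_{j+1},t_{j+1})$ to $(A_j,t_j)$ in three moves:

1. Use $h_u$ to reach a pair $u=(Y,\mu_jt_{j+1})$ of the block.
2. Use the chain within $\mathcal T$ from $Y$ to $A_j$.
3. Use at most $3\mu_j$ time links of $A_j$ to reach the index $t_j$.

By (6), (8) and (11), the root mean square error of this descent is at most $C\lambda_j^4a_j\le C\kappa\lambda_j^{-3}$. At the bottom, at most $4T_0$ outcomes $U_e$ lead from $(A_0,t_0)$ to $(x,t)$. The whole descent from $(\mathcal T,t_J)$ therefore has error at most $C\kappa$.

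Define $V_{x,t}$ as the product of the top-level time links from $0$ to $t_J$, followed by this descent. Let $\Theta_t$ be the error of that product of time links. It does not depend on $x$. By Lemma 5 and (11),

$$\|\Theta_t-I\|_2^2\le4(t/T_J)\,a_J^2\le4\kappa^2tN^{\eta-1}.$$

Define $V_{x,0}$ by the same descent with every $t_j$ equal to $0$.

Let the agents forward all outcomes to their neighbors. For each outcome used in $V_{x,t}$, apart from those on the time line of $x$ itself, there is a $j$ such that it is produced within distance $2L_j$ of $x$ by round $(t_j+1)T_j$. Since $2L_j\le T_j$, it reaches $x$ by round $t$. The outcomes used in the $V_{y,0}$ reach every agent by round $2T_J$. ∎

#### 3.1.5 Computation of the average

Write $\varrho(y)=(I+y\cdot\boldsymbol\sigma)/2$ for $y\in\mathbb R^3$, so that $\|\varrho(y)-\varrho(y')\|_1=|y-y'|$. Let $[y]$ be the nearest point to $y$ in the unit ball.

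Consider first an ideal experiment. Measure each input qubit along an independent uniformly random axis, and let $y_x$ be three times the observed direction. Put $\bar y=N^{-1}\sum_xy_x$. The next lemma is a standard de Finetti argument by measurement; compare [17].

**Lemma 10.** *For fixed $k$, $\ \|\mathbb E\,\varrho([\bar y])^{\otimes k}-\bar\rho_k\|_1\to0$ as $N\to\infty$, uniformly in $\rho$.*

*Proof.* The measurement has operator density $I+n\cdot\boldsymbol\sigma$ with respect to the uniform probability on the sphere, and $\int3n\,(I+n\cdot\boldsymbol\sigma)\,dn=\boldsymbol\sigma$. So any product of components of the $y_x$ at distinct sites has the same expectation as the corresponding product of Pauli matrices. Terms with repeated sites form a fraction $O(1/N)$ of the expansions below. Hence

$$\mathbb E\,\varrho(\bar y)^{\otimes k}=\bar\rho_k+O_k(1/N),\qquad\mathbb E|\bar y|^{2s}=\mathrm{Tr}\,\rho\,\Big|\frac1N\sum_x\boldsymbol\sigma_x\Big|^{2s}+O_s(1/N)\le1+O_s(1/N).$$

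Here the $\boldsymbol\sigma_x$ act on the input, and we used $|\sum_x\boldsymbol\sigma_x|^2\le N(N+2)$. Finally, $|\bar y-[\bar y]|\le|\bar y|^{2s}/(2s)$, and $y\mapsto\varrho(y)^{\otimes k}$ is Lipschitz on $|y|\le3$. Let $N\to\infty$ and then $s\to\infty$. ∎

*Proof of Theorem 2.* It remains to add the input and output gates.

*Input.* At round $0$, agent $x$ draws a random frame $f$ and obtains an estimate $\hat g$ of $f^{-1}g_{x,0}$ from its reserved gyroscope. It measures the input qubit along $fe_3$, with result $\pm1$, and announces $v_x=\pm3\hat g^{-1}e_3$. Call this covariant measurement $(M_o)$.

The unannounced vectors $y_x=\pm3fe_3$ have the law of the ideal experiment. Given $\nu_{x,0}=0$, we have $\mathbb E|g_{x,0}v_x-y_x|\le3a$.

The input gate performs $(M_o)$ with probability $1-a^2$. Otherwise it announces a uniformly random element of its finite set of outcomes. For small $\varepsilon$, the noisy measurement then satisfies $M'_o\ge(1-a^2)M_o$ for every $o$. So it too performs $(M_o)$ with probability $1-a^2$, and some other measurement otherwise.

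Condition on the set of sites that perform $(M_o)$. Their $y_x$ have the ideal joint marginal law. Define the remaining $y_x$ by sampling from the ideal conditional law. This couples the noisy algorithm to the ideal experiment, with $\mathbb E|g_{x,0}v_x-y_x|\le Ca$ for all $x$.

Every agent computes $\bar v=N^{-1}\sum_xV_{x,0}v_x$. By Lemma 9,

$$\mathbb E|\phi_\star\bar v-\bar y|\le C(a+\kappa).$$

*Output.* At round $t\ge4N^{1-\gamma}$, agent $x$ draws a random frame $f$ and obtains an estimate $\hat g$ of $f^{-1}g_{x,t}$ from its reserved gyroscope. It prepares a qubit with Bloch vector $f\hat g\,V_{x,t}^{-1}[\bar v]$. This gate is covariant.

Given the hidden variables and the classical outcomes, the noisy outputs are in a product state. Let $b_x$ be their Bloch vectors. The map $[\cdot]$ is $1$-Lipschitz and commutes with rotations, so Lemma 9 gives

$$\mathbb E\big|b_x-\Theta_t^{-1}[\bar y]\big|\le C(a+\kappa).$$

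The output of any $k$ agents is therefore within $Ck(a+\kappa)$ of

$$\tau_t=\mathbb E\,\varrho\big(\Theta_t^{-1}[\bar y]\big)^{\otimes k}.$$

Rotation-invariant observables do not depend on $\Theta_t$, so Lemma 10 gives (i). For $t\le N^{1-\eta}$, removing $\Theta_t$ changes $\tau_t$ by at most $2k\kappa$, which gives (ii).

The constants are chosen in the following order: $n_*$, then $\kappa$ in terms of $\delta/k$, then $a$, then the size of a gyroscope, and finally $\varepsilon_c$ and $N_0$. The size of a gyroscope fixes $m$. None of these constants depends on the graph or on the input. ∎

### 3.2 Fragility in dimension one

We adapt the complex rotations of McBryan and Spencer [18], which Koma and Tasaki [19] used for quantum equilibrium states.

Choose the third axis perpendicular to $e$. Let $S_3$ be half the sum of the third Pauli matrices of the qubits under consideration. For real $\theta$, put

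$$\Gamma_\theta(X)=e^{\theta S_3}Xe^{-\theta S_3}.$$

A covariant gate commutes with $\Gamma_\theta$ for imaginary $\theta$, and hence for real $\theta$ by analyticity. Let $\mathcal N$ be the depolarizing channel of one wire.

**Lemma 11.** *For $0<p\le1/2$, we have $\|\mathcal N\Gamma_\theta\|_\diamond\le e^{\theta^2/(2p)}$.*

*Proof.* By symmetry take $\theta\ge0$, and put $q=1-p$. It suffices to consider $X=|u\rangle\langle v|$, where $u$ and $v$ are unit vectors of the qubit and an auxiliary system. Let their spin-up and spin-down components have norms $(\cos s,\sin s)$ and $(\cos s',\sin s')$.

The partial trace of $X$ over the qubit has trace norm at most $\cos(s-s')$, and $\Gamma_\theta$ does not change it. Moreover,

$$\|\Gamma_\theta X\|_1\le\tfrac12\big(|e^{\theta S_3}u|^2+|e^{-\theta S_3}v|^2\big)\le\cosh\theta+|\sin(s-s')|\sinh\theta .$$

By the Cauchy–Schwarz inequality,

$$\|\mathcal N\Gamma_\theta X\|_1\le q\cosh\theta+\sqrt{p^2+q^2\sinh^2\theta}.$$

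The right side equals $1$ at $\theta=0$. Since $q\ge p$, its logarithmic derivative is

$$\frac{q\sinh\theta}{\sqrt{p^2+q^2\sinh^2\theta}}\le\frac qp\tanh\theta\le\frac\theta p.$$

Integrating proves the lemma. ∎

*Proof of Theorem 3.* Let $F$ be a real function on space-time sites that vanishes at round $0$ and at the sites where $O$ acts. Write the operation $\Phi$ at each site $z$ as $\Gamma_{-F(z)}\Phi\,\Gamma_{F(z)}$, and move the extra factors onto the wires. A wire from $z$ to $z'$ becomes $\mathcal N\Gamma_{F(z')-F(z)}$. Discarded qubits are unaffected, because $\Gamma_\theta$ preserves the trace.

Write $e\cdot\boldsymbol\sigma_x=\sigma^++\sigma^-$, where $\sigma^\pm$ are raising and lowering operators of norm one. The factor left over at $(x,t)$ multiplies $\sigma^-$ by $e^{-F(x,t)}$. For $\sigma^+$, use $-F$ in place of $F$. Gates and classical communication do not increase the trace norm. Lemma 11 therefore gives

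$$\big|\langle(e\cdot\boldsymbol\sigma_x)O\rangle\big|\le2\exp\Big(-F(x,t)+\frac m{2p}\sum_z\max_{z'}\big(F(z')-F(z)\big)^2\Big).\tag{12}$$

Here $z$ runs over sites before round $t$, and $z'$ over the possible ends of a wire from $z$.

Put $\beta=p/(2m)$. Let $b_r=\beta/|B(x,r)|$ for $1\le r\le\ell$, and $b_r=0$ for $r>\ell$. For $z=(y,t')$, let $s(z)=\max(\operatorname{dist}(x,y),\,t-t')$ and

$$F(z)=\sum_{r>s(z)}b_r .$$

This function vanishes where required. The $b_r$ are nonincreasing, so $F$ changes by at most $b_{s(z)}$ along a wire from $z$. At most $r|B(x,r)|$ sites before round $t$ have $s(z)\le r$. Summation by parts gives

$$\sum_zb_{s(z)}^2\le\sum_{r\le\ell}r\,|B(x,r)|\,(b_r^2-b_{r+1}^2)\le2\beta\sum_{r\le\ell}r\,(b_r-b_{r+1})=2\beta F(x,t).$$

The exponent in (12) is thus at most $-F(x,t)/2$. This is (2). ∎

### 3.3 A word on the assumptions

Unlike the theorem of [4], Theorem 2 assumes perfect classical processing. This assumption does not by itself produce a threshold, since Theorem 3 allows even instantaneous classical communication. The algorithm also uses the graph and a common round counter, and the noise acts separately on different gates. We make no claim for noise with a preferred direction, nor about the joint state of all $N$ outputs.

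The two theorems determine the critical exponent but leave a gap at finer order. Theorem 3 excludes growth of order $r\log r$, and Theorem 2 covers growth of order $r^d$ for every $d>1$. Intermediate growth is not classified here.

## 4 Summary and conclusions

For agents with no shared frame and with reliable classical processing, we have proved the threshold theorem for quantum consensus proposed in [1]. The two conservation laws again lead to different phase diagrams. If the noise conserves the spin exactly, plain gossip is robust on every connected graph. If the noise is only covariant, a threshold with constant quantum overhead exists on all bounded-degree networks with uniform growth exponent above one, and it does not exist for linear growth. In the robust phase, agreement lasts forever and the initial average is remembered for a time $N^{1-\eta}$, against an upper limit of order $N$.

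The critical dimension is one here, while it is two in [1]. The difference comes from the algorithm rather than from quantum mechanics. Repeated comparisons average out the noise of a bottleneck, provided the volume on either side holds its frame for long enough. This is why a lower bound on volume growth is enough, even on networks of spectral dimension below two.

Two questions remain. One is to find an exact criterion for growth close to linear; the variational bound (12) suggests the effective resistance of the space-time graph. The other is whether the classical processing can also be made noisy and bounded on every network covered by Theorem 2.
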